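# Non-backtracking eigenvalues and the early history of a random recursive tree with shortcuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G_n$ be the union of a random recursive tree and an independent Erdős–Rényi graph of fixed mean degree $\lambda>0$. We describe the eigenvalues of its non-backtracking matrix whose modulus exceeds $\sqrt{\lambda+2}$ by a fixed margin. The Perron eigenvalue tends to $\lambda+2$, and for $\lambda\ge2$ it is the only such outlier. For $\lambda<2$ and a small enough margin there are of order $\log n$ outliers, and all but a tight number lie near the circle $|\mu-1|=1$. Each of them gives, with vanishing error, a value of a random analytic function determined by the early growth of the hidden tree. For every fixed $\lambda$, ranking vertices by the second largest Perron entry on their outgoing edges yields root confidence sets of bounded size. The usual non-backtracking centrality does not.

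## 1. Introduction

A network that has grown for a long time can still carry traces of its first few vertices. In a random recursive tree, the root can be confined to a set whose size depends only on the permitted error [BDL], and the initial tree has a lasting effect on the law of the final one [BEMR]. Network archaeology studies which of these traces can be read from an unlabeled snapshot.

We consider a recursive tree hidden among Erdős–Rényi shortcuts of mean degree $\lambda$, a model from [CX]. Bounded root confidence sets for it were constructed in [DLM] by degree filtering, and by Bhamidi and Sakanaveeti [BS] by percolation. The second construction rests on one computation. If edges are kept with probability $q<1/2$, the tree clusters have susceptibility $(1-2q)^{-1}$, so the shortcuts join them with branching factor $\lambda q/(1-2q)$. This factor equals one at
$$p=\frac1{\lambda+2}.$$

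We ask what the same criticality equation describes when $q$ is complex. The limiting equation has no other solution. However, the susceptibility of a finite tree is a polynomial, and it stops approximating $(1-2q)^{-1}$ at the line $\operatorname{Re}q=1/2$. The finite equation has many solutions near that line. We show that those in the disc $|q|^2<p$ are visible in the unlabeled graph, as reciprocals of non-backtracking eigenvalues. The line meets this disc exactly when $\lambda<2$.

### 1.1. Informal description of the results

There are two conclusions. The first is a spectral transition at $\lambda=2$. For $\lambda\ge2$, all eigenvalues other than the Perron eigenvalue are asymptotically bounded by its square root, as in an Erdős–Rényi graph. For $\lambda<2$, an arc of outliers appears. Their positions, and the fluctuations of the Perron eigenvalue, are governed by a martingale limit of the growing tree.

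The second conclusion concerns the Perron eigenvector, for any fixed $\lambda$. Its entries on the edges leaving a vertex act as branch sizes, although the graph has cycles. Only early vertices have two heavy branches. This gives a root-finding rule that uses no auxiliary randomness and no knowledge of $\lambda$.

**Organization.** Section 2 sets up the model and Section 3 states the theorems. Section 4 compares them with earlier work, and Section 5 contains the proofs.

## 2. Model and notation

Let $(T_n)$ be the random recursive tree process, in which vertex $t+1$ attaches to a uniform vertex of $[t]$. Fix $\lambda>0$. The graph $G_n$ is obtained from $T_n$ by adding each other pair independently with probability $\lambda/n$. The added edges are called *shortcuts*. Throughout, $p=1/(\lambda+2)$.

A directed edge $e$ has tail $e^-$, head $e^+$ and reversal $\bar e$. The non-backtracking matrix of $G_n$ is
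$$B(e,f)=\mathbb 1\{e^+=f^-,\ f\ne\bar e\}.$$
Its eigenvalues, with algebraic multiplicity, are ordered as $\mu_1\ge|\mu_2|\ge\cdots$. Let $\phi\ge0$ be an eigenvector with $B\phi=\mu_1\phi$. For a vertex $x$, define
$$\operatorname{nb}(x)=\sum_{e^-=x}\phi(e),\qquad \psi(x)=\text{the second largest of the values }(\phi(e))_{e^-=x},$$
with $\psi(x)=0$ if $x$ has degree one.

We write "whp" for "with probability tending to one". Constants $C,c>0$ may change from line to line and do not depend on $n$.

### 2.1. Complex susceptibility

Let $d$ be the distance in $T_n$. For $z\in\mathbb C$, put
$$K_z(x,y)=z^{d(x,y)},\qquad k_z=K_z\mathbf 1,\qquad S_n(z)=\frac1n\sum_{x,y}z^{d(x,y)}.$$
For $q\in(0,1)$, $S_n(q)$ is the mean size, given $T_n$, of the $q$-percolation cluster of a uniform vertex of the tree. Set
$$V_n(z)=n^{1-2z}\big(1-(1-2z)S_n(z)\big),\qquad \Omega=\{z:|z|^2<\tfrac12,\ \operatorname{Re}z>\tfrac14\}.$$
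Proposition 5.3 shows that $V_n$ converges almost surely, locally uniformly on $\Omega$, to an analytic function $V$ with $V(1/2)=1$.

## 3. Results

We state the eigenvalue results first and the root-finding result afterwards.

**Theorem 3.1 (Outliers).** Fix $\lambda>0$.

(a) The eigenvalue $\mu_1$ is simple whp, and $\mu_1\to\lambda+2$ in probability.

(b) If $\lambda\ge2$, then $|\mu_2|\le\sqrt{\lambda+2}+o_{\mathbb P}(1)$.

(c) If $\lambda<2$, then $|\mu_2|\to2$ in probability. For fixed $R\in(\sqrt{\lambda+2},2)$, the measure
$$\frac1{\log n}\sum_{|\mu_i|\ge R}\delta_{1/\mu_i}$$
converges weakly, in probability, to $1/\pi$ times length measure on $\{\operatorname{Re}z=\frac12,\ |z|\le1/R\}$. In particular,
$$\#\{i:|\mu_i|\ge R\}=\Big(\frac2\pi\sqrt{R^{-2}-\tfrac14}+o_{\mathbb P}(1)\Big)\log n.$$
For each $\delta>0$, the number of these eigenvalues farther than $\delta$ from the circle $|\mu-1|=1$ is tight.

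**Theorem 3.2 (The outliers record the early history).** Fix $0<\lambda<2$ and $R\in(\sqrt{\lambda+2},2)$.

(a) Whp, every eigenvalue with $|\mu_i|\ge R$ has $1/\mu_i\in\Omega$, and
$$\max_{|\mu_i|\ge R}\left|\frac{\lambda+2-\mu_i}{\lambda}\,n^{1-2/\mu_i}-V(1/\mu_i)\right|\to0\quad\text{in probability}.$$
In particular, $n^{\lambda/(\lambda+2)}(\lambda+2-\mu_1)$ converges in probability to the non-constant random variable $\lambda V(p)$.

(b) The counting measure of the points $(\mu_i-2)\log n$ converges vaguely, in probability, to that of $\{4\pi\mathrm i j:j\in\mathbb Z\setminus\{0\}\}$.

**Remark.** Since $V_t\to V$, a number of initial vertices independent of $n$ determines $V$ on compact sets to any prescribed accuracy and confidence. The influence of the initial tree is explicit:
$$\mathbb E[V(z)\mid T_t]=\frac{\Gamma(t+1)}{\Gamma(t+2z)}\big(1-(1-2z)S_t(z)\big).\tag{1}$$

**Theorem 3.3 (Root finding from the Perron vector).** Fix $\lambda>0$.

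(a) For every $\varepsilon>0$ there is $N=N(\varepsilon,\lambda)$ such that
$$\liminf_{n\to\infty}\mathbb P\big(\psi(1)>\psi(x)\text{ for all }x>N\big)\ge1-\varepsilon.$$
Thus the $N$ vertices with largest $\psi$ form a root confidence set.

(b) In contrast,
$$\liminf_{n\to\infty}\mathbb P\Big(\#\{x:\operatorname{nb}(x)>\operatorname{nb}(1)\}\ge\tfrac12\log n\Big)>0.$$

## 4. Discussion and related work

**Non-backtracking spectra.** The relation between $1/\mu_1$ and percolation thresholds comes from [KNZ, HP]. Bordenave, Lelarge and Massoulié [BLM] proved that an Erdős–Rényi graph of mean degree $\alpha>1$ has $\mu_1=\alpha+o_{\mathbb P}(1)$ and $|\mu_2|\le\sqrt\alpha+o_{\mathbb P}(1)$. This is an asymptotic form of the Riemann hypothesis for the Ihara zeta function $\det(I-zB)^{-1}$. By Theorem 3.1, $G_n$ has this property if and only if $\lambda\ge2$.

The block models of [BLM] and the inhomogeneous graphs of [SM] have outliers near real eigenvalues of an expected adjacency matrix. Those theorems do not apply here. Given the substrate, $n-1$ edges are deterministic, and their effect on the outliers varies with $z$ through the factor $n^{2z-1}$.

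**Root finding.** The score $\operatorname{nb}$ is the centrality of Martin, Zhang and Newman [MZN]. Asking for two heavy branches is suggested by Jordan centrality, as used in [BDL, BS], and is related to the X-centrality of [TCTE]. The method of [DLM] allows $\lambda=o(\log n)$ and gives sets of size $O(\varepsilon^{-1}\log\varepsilon^{-1})$. Theorem 3.3 improves neither that range nor that size. What it adds is that one eigenvector contains the necessary information, and that the standard way of reading this eigenvector loses it.

**Sources of the methods.** Up to normalization, $S_n$ is Hosoya's Wiener polynomial [Hos]. Our treatment of it follows the complex martingale approach to tree profiles [Big, CDJ]. Accumulation of zeros where two exponential terms balance is a classical mechanism; see [Sok].

Sums over self-avoiding walks are central to [Mas, MNS]. Combining tightness of an analytic function with its first Taylor coefficients is the strategy of [BCG]. A related approach in [MR] bounds non-backtracking spectral radii up to constant factors. Here we use self-avoiding sums as an approximate inverse. Its error is bounded in a Hilbert–Schmidt norm weighted by tree cluster sizes, and the part of the error that is not small comes from short cycles and is triangular.

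**Limitations.** All results are for fixed $\lambda$. We do not describe the spectrum in $|\mu|\le\sqrt{\lambda+2}$, and we prove no matching lower bound in Theorem 3.1(b); for bounds of Alon–Boppana type see [McK]. We also do not decide whether outliers away from the circle, other than $\mu_1$, occur with positive limiting probability. They would come from zeros of $V$.

## 5. Proofs

Section 5.1 collects the estimates for the tree. Section 5.2 adds shortcuts to a deterministic forest and reduces the outliers to a scalar equation. Section 5.3 solves that equation, and Section 5.4 treats the eigenvector.

### 5.1. Recursive-tree input

We begin with a device for making second-moment bounds uniform in $z$.

**Lemma 5.1.** Let $g_n$ be a random analytic function from a bounded open set $O$ to a Hilbert space, and let $\gamma$ be a fixed Lipschitz function. Suppose that $\mathbb E\|g_n(z)\|^2\le A_nn^{\gamma(z)}$ on $O$. Then, on each compact subset of $O$,
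$$\sup_z n^{-\gamma(z)}\|g_n(z)\|^2=O_{\mathbb P}(A_n\log^2n).$$

*Proof.* The subharmonic function $\|g_n\|^2$ is at most its average over a disc of radius $1/\log n$. On such a disc, $n^\gamma$ varies by a bounded factor. Hence the supremum is at most $C\log^2n\int_On^{-\gamma}\|g_n\|^2$. Take expectations. ∎

The norm in this lemma may be random, provided it does not depend on $z$.

Write $y\succeq a$ if $y$ is $a$ or a descendant of $a$. Put
$$X_z(a,y)=z^{d(a,y)}\mathbb 1\{y\succeq a\},\qquad Z_a(z)=\sum_yX_z(a,y).$$

**Lemma 5.2 (Real parameters).** Fix $q\in(0,1)$.

(a) For each integer $s\ge1$, $\mathbb EZ_a(q)^s\le C(n/a)^{sq}$. If $s>2/q$, then for all $u\ge1$ and $t>0$,
$$\mathbb P\Big(\max_{a\ge u}Z_a(q)>t\,n^qu^{-q/2}\Big)\le Ct^{-s}.$$

(b) For fixed $a$, $\liminf_n n^{-q}Z_a(q)>0$ almost surely.

(c) Fix $q'>q^2$. Whp, $T_n$ has maximum degree at most $\log^2n$, $\max_xk_q(x)\le n^q\log n$, and $\|K_q\|_{\rm op}\le n^{q'}$.

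*Proof.* Percolate the tree with parameter $q$. Let $W_t$ be the number of vertices $y\succeq a$ joined to $a$ at time $t$, so that $Z_a(q)$ is the conditional mean of $W_n$ given the tree process. Given the past, $W_t$ increases by one with probability $qW_t/t$. Thus the mean of $W_t(W_t+1)\cdots(W_t+s-1)$ is multiplied by $1+sq/t$ at each step. Jensen's inequality and a union bound give (a).

In the Yule embedding, this cluster is a rate-$q$ Yule process inside a rate-one Yule process. So $n^{-q}W_n$ has a strictly positive limit, as in [BS, Section 5.1]. The conditional Fatou lemma gives (b).

The degree bound is a Chernoff bound. Splitting a path at its vertex of smallest label gives $k_q(x)\le\max_aZ_a(q)/(1-q)$.

Finally, summing over common ancestors shows that
$$K_q=X_q^{\mathsf T}\operatorname{diag}(1,1-q^2,\dots,1-q^2)X_q.$$
Choose $q_1\in(q^2,\min\{q',1\})$. The part of $X_q$ supported on pairs at distance $j$ has rows with disjoint supports. Its squared norm is therefore at most $(q^2/q_1)^j\max_aZ_a(q_1)$. Summing the norms over $j$ gives $\|K_q\|_{\rm op}\le C\max_aZ_a(q_1)$, and (a) finishes the proof. ∎

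Put $\theta(z)=\max\{1,\,2\operatorname{Re}z+|z|^2\}$.

**Proposition 5.3 (Complex parameters).** Fix $r<1/\sqrt2$ and $\eta>0$.

(a) Whp, for all $|z|\le r$,
$$1+\frac{\|k_z\|_2^2}n\le n^{\theta(z)-1+\eta},\qquad |1-(1-2z)S_n(z)|\le n^{\max\{-1/2,\,2\operatorname{Re}z-1\}}\log^3n.$$

(b) Almost surely, $V_n\to V$ locally uniformly on $\Omega$, where $V$ is analytic and $V(1/2)=1$. On each compact subset of $\Omega$, $\sup|V_n-V|\le n^{-c}$ whp. Formula (1) holds, and $V(z)$ is a non-constant random variable for $z\ne1/2$.

*Proof.* Let $|z|^2\le1/2$. Write $k^{(t)}$ for the vector $k_z$ of $T_t$, and $\xi$ for the parent of $t+1$. Then
$$k^{(t+1)}(x)=k^{(t)}(x)+zK_z(x,\xi)\quad(x\le t),\qquad k^{(t+1)}(t+1)=1+zk^{(t)}(\xi).\tag{2}$$
Summing gives $(t+1)S_{t+1}=tS_t+1+2zk^{(t)}(\xi)$, and $k^{(t)}(\xi)$ has conditional mean $S_t$. Since $|1+2z/t|\le\exp(2\operatorname{Re}z/t+2/t^2)$, iteration yields
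$$|\mathbb ES_t(z)|\le Ct^{(2\operatorname{Re}z-1)_+}\log(2t).$$
For $Q_t=\|k^{(t)}\|_2^2$, equation (2) gives
$$\mathbb E[Q_{t+1}\mid T_t]=\Big(1+\frac{2\operatorname{Re}z+|z|^2}t\Big)Q_t+|z|^2S_t(|z|^2)+1+2\operatorname{Re}(zS_t(z)).$$
The last three terms have mean at most $Ct^{\theta-1}\log(2t)$. Hence $\mathbb EQ_t\le Ct^\theta\log^2(2t)$.

Now set $Y_t=t(1-(1-2z)S_t)$. Then $Y_1=2z$ and
$$Y_{t+1}=\Big(1+\frac{2z}t\Big)Y_t-2z(1-2z)\big(k^{(t)}(\xi)-S_t\big).$$
The last term is a martingale difference with second moment at most $Ct^{\theta-1}\log^2(2t)$. Since $\theta\le\max\{1,4\operatorname{Re}z\}$, we obtain
$$\mathbb E|Y_n|^2\le Cn^{\max\{1,4\operatorname{Re}z\}}\log^3n.$$
Lemma 5.1 now gives (a).

On $\Omega$, put
$$b_t(z)=\prod_{i<t}(1+2z/i)=\frac{\Gamma(t+2z)}{\Gamma(t)\Gamma(1+2z)}.$$
There $\theta<4\operatorname{Re}z$. So, locally uniformly, the increments of the martingale $Y_t/b_t$ after time $n$ have total variance $O(n^{-c})$. The martingale therefore converges almost surely and in mean square in the space of square-integrable analytic functions on any open set compactly contained in $\Omega$.

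We have $V_t=t^{-2z}Y_t$ and $b_t=t^{2z}(1+O(1/t))/\Gamma(1+2z)$. This proves convergence, the rate and (1). Also $V_t(1/2)=1$ for every $t$. The values of $4S_4$ on the star and on the path differ by $2z^2(1-z)$, so (1) shows that $V(z)$ is non-constant for $z\ne1/2$. ∎

### 5.2. Shortcuts on a fixed substrate

**Setup.** Fix $r\in(0,1)$, $\rho_0<1$, $c_0>0$ and a Lipschitz function $\gamma$. In this subsection the substrate $T$ is a deterministic forest on $[n]$, and $K_z$ vanishes between its components. We assume that $T$ has maximum degree at most $\log^2n$ and that
$$\lambda r^2S_n(r^2)\le\rho_0,\qquad \|K_r\|_{\rm op}^2\le n^{1-c_0},\qquad 1+\frac{\|k_z\|_2^2}n\le\kappa:=n^{\gamma(z)}\quad(|z|\le r).\tag{3}$$
All estimates are uniform over such forests. We often omit the subscript $z$.

Index the following matrices and vectors by directed shortcuts:
$$M(e,f)=zK(e^+,f^-)\mathbb 1\{f\ne\bar e\},\qquad \mathbf k(e)=k(e^+),\qquad \bar M=M-\frac zn\mathbf k\mathbf 1^{\mathsf T}.$$
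Non-backtracking walks in a forest are geodesics. So the block of $B$ indexed by forest edges is nilpotent, and the Schur complement of the corresponding block of $I-zB$ is $I-M$. Hence
$$\det(I-zB)=\det(I-M).\tag{4}$$

Condition on the number $m$ of shortcuts. We may assume $|2m/n-\lambda|\le n^{-1/2}\log n$. In the *independent model*, the $2m$ endpoints are independent uniform vertices. With probability bounded below they produce no loop, repeated pair or edge of $T$, and conditioning on this event gives the true model. Conditioning increases the mean of a nonnegative variable by at most a constant factor. We therefore prove Lemmas 5.4–5.6 in the independent model.

Let $\Pi=I-\mathbf 1\mathbf 1^{\mathsf T}/n$ on $\mathbb C^n$, and let $L=K\Pi$. Then
$$\bar M(e,f)=zL(e^+,f^-)\quad(f\ne\bar e),\qquad \bar M(e,\bar e)=-zk(e^+)/n.$$
Put $\Lambda=S_n(r^2)\ge1$ and fix $\rho\in(\rho_0,1)$. For large $n$ we have $(2m/n)r^2\Lambda\le\rho$.

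A sequence of directed shortcuts is *simple* if its underlying undirected shortcuts are distinct. A *chain* of length $j\ge1$ with ends $\alpha,\beta\in\mathbb C^n$ is a function
$$\alpha(e_1^-)\,L_1(e_1^+,e_2^-)\cdots L_{j-1}(e_{j-1}^+,e_j^-)\,\beta(e_j^+),$$
where each *link* $L_i$ is $L$ or $\Pi L$. It is *centered* if $\alpha$ has sum zero or $L_1=\Pi L$. Since links have zero row sums, a centered chain has mean zero in at least one endpoint of each of its shortcuts.

**Lemma 5.4 (Chain sums).** Take $s\in\{1,2\}$ centered chains, with ends $\alpha_i,\beta_i$ and total length $j\le3\log^2n$. Let $\Sigma$ be the sum of their product over all simple sequences of length $j$ that avoid a prescribed set of shortcuts. Then
$$r^{2j}\,\mathbb E|\Sigma|^2\le16\rho^j\prod_{i=1}^s\frac{\|\alpha_i\|_2^2\|\beta_i\|_2^2}n.$$

*Proof.* Expand $|\Sigma|^2$ over pairs of sequences. By centering, a pair contributes only if both sequences use the same undirected shortcuts. There are at most $(2m)^j$ choices for the first sequence, and the second is a reordering and reorientation of it.

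Each of the $2j$ endpoint variables occurs in one factor from each sequence. The $2(j-s)$ links therefore form alternating cycles, and paths that terminate in end vectors. The expectation is $n^{-2j}$ times a product of traces and bilinear forms.

Every link has squared Frobenius norm at most $n\Lambda$ and squared operator norm at most $n^{1-c_0}$. Use the Frobenius norm for two links of each cycle and the operator norm for all other links. If there are $g$ cycles, the expectation has modulus at most
$$n^{-j-s}\Lambda^jn^{-c_0(j-s-g)}\prod_i\|\alpha_i\|_2^2\|\beta_i\|_2^2.$$

Suppose that exactly $t$ links of the first sequence do not lie on a cycle of length two. Then $j-s-g\ge t/2$. Cutting these links leaves $t+s$ blocks, and each block appears intact in the second sequence, forwards or reversed. So there are at most $j^t2^{t+s}(t+s)!\le8(2j^2)^t$ such second sequences. Finally, $8\sum_t(2j^2n^{-c_0/2})^t\le16$ for large $n$. ∎

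**The approximate inverse.** Put $J=\lceil\log^2n\rceil$. Give a sequence $(e_0,\dots,e_j)$ the weight $\prod_{i=1}^j\bar M(e_{i-1},e_i)$. Let $P(e,f)$ be the total weight of the simple sequences from $e$ to $f$ with $0\le j\le J$. Define $\mathcal E$ by
$$(I-\bar M)P=I-\mathcal E.\tag{5}$$
Then $\mathcal E(e,f)$ is the total weight of the sequences from $e$ to $f$ of two kinds:

- *Long sequences* are simple and have $j=J+1$.
- *Returning sequences* have $1\le j\le J+1$, with $(e_1,\dots,e_j)$ simple and containing $e$ or $\bar e$.

Put $\chi(x)=\sum_yr^{2d(x,y)}\ge1$, so that $\sum_x\chi(x)=n\Lambda$. On column vectors, row vectors and matrices indexed by directed shortcuts, we use the norms
$$\|v\|^2=\sum_e\frac{|v(e)|^2}{\chi(e^+)},\qquad \|w\|_*^2=\sum_f|w(f)|^2\chi(f^+),\qquad \|A\|_{\rm HS}^2=\sum_{e,f}|A(e,f)|^2\frac{\chi(f^+)}{\chi(e^+)}.$$
The last two are the dual norm and the Hilbert–Schmidt norm associated with the first. For $\alpha\in\mathbb C^n$, write $\boldsymbol\alpha(e)=\alpha(e^-)$.

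**Lemma 5.5 (Second moments).** Uniformly for $|z|\le r$,
$$\mathbb E\|\mathcal E\|_{\rm HS}^2\le C,\qquad \mathbb E\|P\|_{\rm HS}^2\le Cn,\qquad \mathbb E\|\mathcal E\mathbf k\|^2\le C\kappa,$$
$$\mathbb E\|\mathbf 1^{\mathsf T}P\|_*^2\le Cn\kappa,\qquad \mathbb E|\mathbf 1^{\mathsf T}P\mathbf k-2mS_n(z)|^2\le Cn\kappa^2.$$
If $\alpha$ has sum zero, then also
$$\mathbb E\|\boldsymbol\alpha^{\mathsf T}P\|_*^2\le C\|\alpha\|_2^2,\qquad \mathbb E|\boldsymbol\alpha^{\mathsf T}P\mathbf k|^2\le C\kappa\|\alpha\|_2^2.$$

*Proof.* Put $\sigma(x,y)=r^{2d(x,y)}+\chi(x)\chi(y)/n$, so that $\sum_y\sigma(x,y)\le C\chi(x)$. We have $L(x,y)=K(x,y)-k(x)/n$, $|k(x)|^2\le n\chi(x)$ and $\|k\|_2\le n$. It follows that
$$|L(x,y)|^2\le2\sigma(x,y),\qquad \|L(x,\cdot)\|_2^2\le\chi(x),\qquad \|L(\cdot,y)\|_2^2\le4\chi(y).$$
In each estimate below, we condition on the endpoints of the displayed shortcuts and split the sum according to the lengths of the remaining chains. We apply Lemma 5.4 to each part and add the resulting geometric series by Minkowski's inequality.

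*Simple sequences.* For $f\notin\{e,\bar e\}$, a simple sequence from $e$ to $f$ is a single step or a chain with ends $L(e^+,\cdot)$ and $L(\cdot,f^-)$. Hence $\mathbb E[|P(e,f)|^2\mid e,f]\le C\sigma(e^+,f^-)$. The two endpoints of $f$ are independent, so for each $x$,
$$\mathbb E\sum_{f\notin\{e,\bar e\}}\sigma(x,f^-)\chi(f^+)\le C\chi(x).\tag{6}$$
This proves the bound on $P$. In the same way, long sequences contribute at most $Cn\rho^J$ to $\mathbb E\|\mathcal E\|_{\rm HS}^2$ and at most $Cn\rho^J\kappa$ to $\mathbb E\|\mathcal E\mathbf k\|^2$.

*Returning sequences.* Let $\mathcal E'$ be their contribution to $\mathcal E$. Cut such a sequence at its return $e'\in\{e,\bar e\}$. In the second-moment bound, the part up to $e'$ contributes a factor $C\tau(e,e')$, where
$$\tau(e,e)=\sigma(e^+,e^-),\qquad \tau(e,\bar e)=\chi(e^+)^2/n.$$
For an immediate reversal this uses $|\bar M(e,\bar e)|^2\le\chi(e^+)/n$. Lemma 5.4, applied to the two parts together, and (6) give
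$$\mathbb E\Big[\sum_f|\mathcal E'(e,f)|^2\chi(f^+)\Bigm|e\Big]\le C\sum_{e'}\tau(e,e')\chi(e'^+),$$
$$\mathbb E\big[|\mathcal E'\mathbf k(e)|^2\mid e\big]\le C\sum_{e'}\tau(e,e')\big(|k(e'^+)|^2+\kappa\chi(e'^+)\big).$$
For any function $g\ge0$, averaging over the endpoints of $e$ gives
$$\mathbb E\sum_e\sum_{e'}\frac{\tau(e,e')g(e'^+)}{\chi(e^+)}=\frac{2m}{n^2}\sum_{x,y}\Big(\frac{\sigma(x,y)g(x)}{\chi(x)}+\frac{\chi(x)g(y)}n\Big)\le\frac Cn\sum_xg(x).$$
Both bounds involving $\mathcal E$ follow.

*Sums over the initial shortcut.* For $\beta\in\mathbb C^n$, let $\Phi(\beta)=\sum_{e,f}P(e,f)\beta(f^+)$. The terms with $j=0$ have total mean $(2m/n)\sum\beta$ and variance at most $C\|\beta\|_2^2$. For $j\ge1$, write the first link as
$$L=\Pi L+\tfrac1n\mathbf 1(\Pi k)^{\mathsf T}.$$
The first part gives a centered chain with ends $\mathbf 1,\beta$. In the second part, the sum over $e_0$ gives the factor $2(m-j)/n$ and leaves a centered chain with ends $\Pi k,\beta$. Thus
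$$\mathbb E\Big|\Phi(\beta)-\frac{2m}n\sum_x\beta(x)\Big|^2\le C\kappa\|\beta\|_2^2.$$
Taking $\beta=k$ gives the bound on $\mathbf 1^{\mathsf T}P\mathbf k$.

Next, $(\mathbf 1^{\mathsf T}P)(f)=1+z\Phi'(L(\cdot,f^-))$, where $\Phi'$ omits the shortcut $f$ and uses $J-1$ in place of $J$. Its conditional second moment is at most $C(|\Pi k(f^-)|^2+\kappa\chi(f^-))$. Multiplying by $\chi(f^+)$ and summing gives the bound on $\mathbf 1^{\mathsf T}P$.

Finally, $\boldsymbol\alpha^{\mathsf T}P\mathbf k$ is a sum of centered chains with ends $\alpha,k$. The conditional second moment of $(\boldsymbol\alpha^{\mathsf T}P)(f)$ is at most $C(|\alpha(f^-)|^2+\|\alpha\|_2^2\chi(f^-)/n)$. These give the last two bounds. ∎

The error $\mathcal E$ need not be small, because the graph has short cycles. Put $\ell_*=\lceil(\log\log n)^2\rceil$.

**Lemma 5.6 (Short cycles).** Let $U$ be a deterministic set of $n^{o(1)}$ vertices that is connected in $T$. Whp, $G_n$ has maximum degree at most $2\log^2n$ and the following hold.

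(a) Every ball of radius $\ell_*$ contains at most one cycle.

(b) Only $n^{o(1)}$ shortcuts lie on cycles of length at most $\ell_*$.

(c) No non-backtracking walk of length at most $2\ell_*+2$ with both ends in $U$ uses a shortcut.

*Proof.* The degree bound is a Chernoff bound. Under it, balls of radius $4\ell_*$ have at most $b=n^{o(1)}$ vertices.

If (a) fails, some connected subgraph with at most $4\ell_*+2$ edges has exactly two independent cycles. Extend its $T$-edges to a spanning tree of the subgraph. The two remaining edges are shortcuts, and their four endpoints are within distance $4\ell_*$ of each other after both are deleted. This has probability at most $m^2(b/n)^3=o(1)$. Similarly, the mean number of shortcuts in (b) is at most $mb/n$.

If (c) fails, the union of the walk and $T[U]$ contains a cycle. The same spanning-tree argument gives a shortcut whose endpoints remain within distance $2\ell_*+2$ of $U$ after its deletion. This has probability at most $m(|U|b/n)^2=o(1)$. ∎

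We now return to the true model.

**Lemma 5.7.** For fixed $r'<r$, whp $I-\mathcal E_z$ is invertible for all $|z|\le r'$. Moreover, $\sup_{|z|\le r'}\|(I-\mathcal E_z)^{-1}\|=O_{\mathbb P}(1)$.

*Proof.* Write $\mathcal E_z=\sum_\ell z^\ell\mathcal E_\ell$. By Parseval's identity and Lemma 5.5,
$$\Xi^2:=\sum_\ell r^{2\ell}\|\mathcal E_\ell\|_{\rm HS}^2=O_{\mathbb P}(1).\tag{7}$$
Let $\mathcal D_\ell$ be the coefficient of $z^\ell$ in the sum over returning sequences with $M$ in place of $\bar M$. It counts the non-backtracking walks with $\ell+1$ edges that begin and end with shortcuts and whose shortcuts form a returning sequence.

*Step 1: for fixed $\ell$, $\|\mathcal E_\ell-\mathcal D_\ell\|_{\rm HS}\to0$ in probability.* Long sequences do not contribute once $J\ge\ell$. Expand each factor $\bar M$ into $M$ and a *mean step* $-z\mathbf k\mathbf 1^{\mathsf T}/n$. Their coefficients of order at most $\ell$ have absolute row and column sums $n^{o(1)}$, by the degree bound. Mean steps have entries at most $n^{-1+o(1)}$. So does any product of at most $\ell$ of these matrices, taken with absolute values, that contains a mean step.

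Terms with a mean step no later than the return contribute at most $n^{-1+o(1)}$ to the absolute sum of each row. In the other terms of $\mathcal E_\ell-\mathcal D_\ell$, the initial shortcut lies within distance $\ell$ of a cycle of length at most $\ell$. These terms occupy $n^{o(1)}$ rows and have entries at most $n^{-1+o(1)}$.

The sum of the squared entries is therefore at most $n^{-1+o(1)}$. The weights cost at most $\max\chi\le\|K_r\|_{\rm op}^2\le n^{1-c_0}$, which proves the claim.

*Step 2: for fixed $\ell_0$, whp $\mathcal D=\sum_{\ell\le\ell_0}z^\ell\mathcal D_\ell$ is triangular after reordering the indices.* Consider a closed sequence of walks counted by $\mathcal D$, each beginning with the last edge of the previous one. Each walk repeats an undirected edge, so it contains a cycle. By Lemma 5.6(a), consecutive walks contain the same cycle. All the walks then lie in one ball of radius $\ell_*$, and their union is unicyclic.

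Their concatenation is a closed non-backtracking walk, so it runs around that cycle in one direction. Each constituent walk must stop at its first return, since the next shortcut has already been used. Thus it ends with the shortcut with which it began.

The directed graph of nonzero entries of $\mathcal D$ consequently has no cycles other than loops. This proves triangularity. It also shows that each diagonal entry is $0$ or a positive power of $z$.

*Step 3: inversion.* Let $A$ be strictly upper triangular in an orthonormal basis, with row norms $a_i$. Iterating $|(Av)_i|\le a_i\|v_{>i}\|$ gives
$$\|A^j\|^2\le\sum_{i_1<\dots<i_j}a_{i_1}^2\cdots a_{i_j}^2\le\|A\|_{\rm HS}^{2j}/j!.$$
The diagonal entries of $I-\mathcal D$ have modulus at least $1-r$. After factoring them out, this estimate bounds $\|(I-\mathcal D)^{-1}\|$ in terms of $r$ and $\|\mathcal D\|_{\rm HS}$ alone.

On $\{\Xi\le t\}$, Step 1 gives, uniformly for $|z|\le r'$,
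$$\|\mathcal D\|_{\rm HS}\le Ct+o_{\mathbb P}(1),\qquad \|\mathcal E_z-\mathcal D\|_{\rm HS}\le Ct(r'/r)^{\ell_0}+o_{\mathbb P}(1),$$
with $C$ independent of $\ell_0$. So $\|(I-\mathcal D)^{-1}\|\le C(t)$ outside an event of probability $o(1)$, with $C(t)$ independent of $\ell_0$. Choose $\ell_0$ so that $Ct(r'/r)^{\ell_0}\le1/(4C(t))$. A Neumann series then gives $\|(I-\mathcal E_z)^{-1}\|\le2C(t)$. By (7), $t$ can be chosen to make $\mathbb P(\Xi>t)$ arbitrarily small. ∎

**Proposition 5.8 (Reduction to a scalar equation).** Assume the setup above and fix $r'<r$. Whp, $I-\bar M_z$ is invertible for all $|z|\le r'$. Put
$$h_z=(I-\bar M_z)^{-1}\mathbf k_z,\qquad F_n(z)=1-\frac zn\mathbf 1^{\mathsf T}h_z.$$
Then the following hold whp throughout $|z|\le r'$.

(a) The functions $F_n$ and $\det(I-zB)$ have the same zeros, with multiplicity, and
$$|F_n(z)-1+\lambda zS_n(z)|\le n^{\gamma(z)-1/2}\log^3n.$$

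(b) We have $(I-M_z)h_z=F_n(z)\mathbf k_z$ and $\max_e|h_z(e)|\le n^3$.

(c) Let $(\alpha_z^{(i)})_i$ be a given deterministic family of sum-zero vectors, polynomial in $z$, with $\sum_i\|\alpha_z^{(i)}\|_2^2\le A_n$ for $|z|\le r$. Then
$$\max_i\Big|\sum_e\alpha_z^{(i)}(e^-)h_z(e)\Big|\le A_n^{1/2}n^{\gamma(z)/2}\log^3n.$$

*Proof.* Invertibility follows from (5) and Lemma 5.7. By (4) and the rank-one determinant formula, $\det(I-zB)=\det(I-\bar M_z)F_n(z)$. The identity in (b) follows from the definition of $\bar M$. Also,
$$h=P(I-\mathcal E)^{-1}\mathbf k=P\mathbf k+P(I-\mathcal E)^{-1}\mathcal E\mathbf k.$$
Thus, for any row vector $w$,
$$|wh-wP\mathbf k|\le\|wP\|_*\,\|(I-\mathcal E)^{-1}\|\,\|\mathcal E\mathbf k\|.$$
Make the bounds of Lemma 5.5 uniform in $z$ by Lemma 5.1. Taking $w=\mathbf 1^{\mathsf T}$ gives (a) with $2m/n$ in place of $\lambda$. The replacement is within the stated error because $|S_n(z)|\le\kappa$. Taking $w=(\boldsymbol\alpha^{(i)})^{\mathsf T}$ and summing squares over $i$ gives (c). The bound in (b) follows from $\chi\le n$, $\|\mathbf k\|\le Cn$ and $\sup_z\|P\|_{\rm HS}=O_{\mathbb P}(\sqrt n\log n)$. ∎

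**Remark.** For the edgeless forest, $S_n=1$. With $\lambda>1$, part (a) then recovers the Erdős–Rényi eigenvalue bounds of [BLM].

### 5.3. Proofs of Theorems 3.1 and 3.2

Fix $p<r'<r<\sqrt p$. If $\lambda<2$, also take $r'>1/R>1/2$. By Proposition 5.3,
$$\lambda r^2S_n(r^2)\to\frac{\lambda r^2}{1-2r^2}<1\quad\text{in probability}.$$
Together with Lemma 5.2 and Proposition 5.3(a), this shows that $T_n$ satisfies the setup of Section 5.2 whp. We may take $\gamma=\theta-1+\eta$ for any fixed $\eta>0$. Apply Proposition 5.8 conditionally on $T_n$, and put $\Psi_n(z)=(1-2z)F_n(z)$. Then
$$\Psi_n(z)=1-(\lambda+2)z+\lambda z\big(1-(1-2z)S_n(z)\big)+O(n^{\theta(z)-3/2+2\eta}).$$
Here
$$\theta(z)-\tfrac32=\max\big\{-\tfrac12,\ 2\operatorname{Re}z-1-(\tfrac12-|z|^2)\big\}.$$
Fix $\delta\in(0,\frac12-p)$ and $x_0>\frac14$, and take $\eta$ small. Proposition 5.3 shows that whp, uniformly for $|z|\le r'$,
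$$\Psi_n(z)=1-(\lambda+2)z+O(n^{-c})\qquad\text{if }\operatorname{Re}z\le\tfrac12-\delta,\tag{8}$$
$$\Psi_n(z)=1-(\lambda+2)z+n^{2z-1}\big(\lambda zV(z)+O(n^{-c})\big)\qquad\text{if }\operatorname{Re}z\ge x_0.\tag{9}$$

By (8) and Rouché's theorem, $F_n$ has exactly one zero in $\{|z|\le r',\ \operatorname{Re}z\le\frac12-\delta\}$. This zero is simple and satisfies
$$z_1=p+O(n^{-c}).\tag{10}$$
It is the zero of smallest modulus, so $z_1=1/\mu_1$. Letting $r'\uparrow\sqrt p$ and $\delta\downarrow0$ gives
$$|\mu_2|\le\max\{2,\sqrt{\lambda+2}\}+o_{\mathbb P}(1).$$
This proves Theorem 3.1(a) and (b).

Now let $\lambda<2$, and choose $x_0\in(\frac14,p)$. Every zero in $|z|\le r'$ has real part at least $x_0$. At such a zero, (9) reads
$$V(z)=\frac{(\lambda+2)z-1}{\lambda z}\,n^{1-2z}+O(n^{-c}).$$
Together with (10) and Proposition 5.3(b), this proves Theorem 3.2(a).

For the remaining limits it suffices to work along subsequences on which (9), and (8) for every $\delta$, hold almost surely for all large $n$. Since $V(1/2)=1$, equation (9) gives
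$$\Psi_n\Big(\frac12+\frac w{\log n}\Big)\to\frac\lambda2\big(\exp(2w)-1\big)$$
locally uniformly in $w$. The limit has simple zeros at $\pi\mathrm i\mathbb Z$. The zero at $w=0$ is accounted for by the factor $1-2z$. Hurwitz's theorem and the expansion $1/z=2-4w/\log n+O(\log^{-2}n)$ prove Theorem 3.2(b). They also show that $|\mu_2|\to2$.

On $\operatorname{Re}z>1/2$, we have $n^{1-2z}\Psi_n(z)\to\lambda zV(z)$ locally uniformly. The function $V$ is not identically zero. Hence the number of zeros of $\Psi_n$ in $\{|z|\le1/R,\ \operatorname{Re}z\ge\frac12+\delta\}$ is eventually at most the finite number of zeros of $V$ there. Inversion maps the line $\operatorname{Re}z=1/2$ into the circle $|\mu-1|=1$, so this and (8) prove the tightness assertion.

Finally, the functions $u_n=\log|\Psi_n|/\log n$ are subharmonic and uniformly bounded above on $|z|<r'$. By (8) and (9), they converge almost everywhere to $(2\operatorname{Re}z-1)_+$.

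We use the following compactness theorem [Hör, Theorem 4.1.9]. A sequence of subharmonic functions on a domain that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$. It follows that $u_n\to(2\operatorname{Re}z-1)_+$ in $L^1_{\rm loc}$.

Apply $\Delta/(2\pi)$ to both sides. The left side becomes the zero-counting measure divided by $\log n$. The right side becomes $1/\pi$ times length measure on $\operatorname{Re}z=1/2$, which gives no mass to the circle $|z|=1/R$. This completes the proof of Theorem 3.1(c). ∎

### 5.4. Network archaeology from the Perron vector

Here $\lambda>0$ is arbitrary. Let $U=[u]$, where $u=\lceil\exp(\ell_*)\rceil=n^{o(1)}$. We first compute $\phi$ on the early edges. We then show that it is small on every edge that does not lead quickly to $U$.

#### 5.4.1. Early edges

For a directed tree edge $e$, let $T_e$ be the component of $T_n-e$ containing $e^+$. Extend $h_z$ to tree edges by
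$$h_z(e)=z\sum_{f:\,f^-\in T_e}z^{d(e^+,f^-)}h_z(f),$$
where $f$ ranges over directed shortcuts. At $z=z_1$ we have $(I-M)h=0$, so the Schur complement formula shows that this extension is a Perron eigenvector of $B$. Its sum over shortcuts is $n/z_1>0$. We may therefore normalize $\phi=h_{z_1}$.

Let $e_a$ be the edge directed from the parent of $a$ to $a$.

**Lemma 5.9.** We have
$$\max_{2\le a\le u}|\phi(e_a)-Z_a(p)|=o_{\mathbb P}(n^p),\qquad \max_{x\in U}|\operatorname{nb}(x)-k_p(x)/p|=o_{\mathbb P}(n^p).\tag{11}$$
Moreover, whp every directed edge satisfies
$$\phi(e)\le Cp^J(B^J\mathbf 1)(e)+1.\tag{12}$$

*Proof.* With sums over directed shortcuts,
$$\phi(e_a)=z_1\sum_fX_{z_1}(a,f^-)\phi(f),\qquad \operatorname{nb}(x)=\sum_fK_{z_1}(x,f^-)\phi(f).$$
Split the vectors $X_z(a,\cdot)$ and $K_z(x,\cdot)$ into their averages and their sum-zero parts. The averages contribute $Z_a(z_1)$ and $k_{z_1}(x)/z_1$. By (10), we may replace $z_1$ by $p$ in these terms: powers up to $J$ change by a factor $1+o(1)$, and higher powers contribute $o(1)$.

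By Lemma 5.2, Proposition 5.8(c) applies to the sum-zero parts with $A_n=n^{r^2+o(1)}$. Since $p<1/2$,
$$p^2+\theta(p)-1=\max\{p^2,\ 2p+2p^2-1\}<2p.$$
Taking $r$ close to $p$ and $\eta$ small therefore proves (11).

Decomposing a walk at its shortcuts and using Proposition 5.8(b) gives
$$\big((I-zB)^{-1}\mathbf 1\big)(e)=\frac{h_z(e)}{F_n(z)}+\mathbb 1\{e\text{ is a tree edge}\}\sum_{y\in T_e}z^{d(e^+,y)}.$$
Fix $r_1\in(p,\min\{r',\frac12\})$. The only possible pole in $|z|\le r_1$ is $z_1$, and on $|z|=r_1$ the function is $O(n^5)$. Cauchy's formula yields
$$(B^J\mathbf 1)(e)=\frac{\phi(e)}{-z_1F_n'(z_1)}\,z_1^{-J}+O(n^5r_1^{-J}).$$
By (8) and (10), $-z_1F_n'(z_1)\to1/(1-2p)$ and $z_1^J\sim p^J$. This proves (12). ∎

#### 5.4.2. The remaining edges

Say that $e$ *points to* $U$ if some non-backtracking walk that begins with $e$ and has at most $\ell_*+1$ edges ends in $U$.

**Lemma 5.10.** Whp, $\phi(e)\le n^p/\log n$ for every $e$ that does not point to $U$.

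*Proof.* By Section 5.1, we may fix a tree with $\lambda pS_n(p)\le1+n^{-c}$ and
$$k_*:=\max_xk_p(x)\le n^p\log n,\qquad \max_{a>u}Z_a(p)\le n^pu^{-p/2}\log n.$$
Note that $Z_a(p)\le k_*$ for all $a$. All walks in this proof are non-backtracking. Call a set $H$ of non-tree pairs *sparse* if $|H|\le\log^4n$ and every ball of radius $\ell_*$ in $T_n\cup H$ contains at most one cycle.

*Step 1: a deterministic bound.* Let $H$ be sparse. Consider the walks $w$ in $T_n\cup H$ from a given vertex that are empty or end with a shortcut. We claim that
$$\sum_w2^{-|w|}\le D:=\log^5n.\tag{13}$$
In a graph with at most one cycle, at most two walks have given endpoints and a given length. So at most $1+4\ell_*|H|$ of our walks have length at most $\ell_*$.

A longer walk begins with a *block*, meaning its shortest initial part that is longer than $\ell_*$ and ends with a shortcut. A block consists of one of the short walks just counted, a tree geodesic and a shortcut. The blocks from a given vertex thus have total weight at most $2|H|(1+4\ell_*|H|)2^{-\ell_*}\le1/2$. Summing over the number of blocks proves (13).

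*Step 2: high moments.* Let $W(x)$ be $p^J$ times the number of walks of length $J$ in $G_n$ from $x$ whose first $\ell_*+1$ vertices avoid $U$. If $e$ does not point to $U$, then $p^J(B^J\mathbf 1)(e)\le W(e^+)$.

Let $s=\lceil\log n\rceil$, and let $\mathcal G$ be the event in Lemma 5.6(a). Then $\mathbb E[W(x)^s;\mathcal G]$ is at most the sum of $p^{sJ}(\lambda/n)^{|H|}$ over $s$-tuples of such walks in the complete graph whose set $H$ of non-tree pairs is sparse.

We bound the sum over one walk with the earlier walks fixed. Call a step *fresh* if it uses a non-tree pair for the first time. Fresh steps carry weight $\lambda p/n$ and all other steps carry weight $p$. The fresh steps cut the walk into *stretches*.

Consider a fresh step $(v,y)$ together with the next stretch, given everything before it. Let $H$ now denote the set of pairs used before this step. Stretches without shortcuts contribute at most
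$$\frac{\lambda p}n\sum_yk_p(y)=\lambda pS_n(p).$$
Otherwise, the first shortcut of the stretch is $(v,y)$ or an orientation of a pair in $H$; it cannot be $(y,v)$, which would backtrack. In each of these $2|H|+1$ cases its tail does not depend on $y$. Summing over $y$ the weight of the geodesic to that tail gives at most $k_*$. By (13), the rest of the stretch has total weight at most $Dk_*$.

A fresh step and its stretch therefore contribute at most
$$\lambda pS_n(p)+\frac{\lambda p}n(2|H|+1)Dk_*^2\le1+O(n^{-c}),$$
because $p<1/2$. There are at most $J$ fresh steps. So everything after the initial stretch contributes at most $2(J+1)$.

The initial stretch consists of a walk as in (13), an ascent in the tree to some vertex $a$, and a descent from $a$. With $1/2$ in place of $p$, the first two parts have total weight at most $2D$. The descents have total weight at most $Z_a(p)$. If $a\in U$, the first two parts together have length greater than $\ell_*$. The initial stretch thus contributes at most
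$$2D\Big(\max_{a>u}Z_a(p)+(2p)^{\ell_*}k_*\Big).$$

Both $u^{-p/2}$ and $(2p)^{\ell_*}$ decay faster than every power of $\log n$. So the sum over one walk is at most $A=n^p/\log^3n$ for large $n$, and $\mathbb E[W(x)^s;\mathcal G]\le A^s$. Markov's inequality gives $\mathbb P(W(x)>8A,\ \mathcal G)\le n^{-2}$. A union bound over $x$ and (12) finish the proof. ∎

#### 5.4.3. Proof of Theorem 3.3

By Lemma 5.6(c), whp every non-backtracking walk of length at most $2\ell_*+2$ with both ends in $U$ is a tree geodesic. Such a walk stays in $U$, since $U$ spans a subtree. This has two consequences:

- At most one edge leaving a vertex outside $U$ points to $U$.
- An edge leaving a vertex of $U$ points to $U$ only if it belongs to $T_u$.

At a vertex outside $U$, discard the outgoing edge that points to $U$, if there is one. At a vertex of $U$, discard the edge to its parent. Lemmas 5.9 and 5.10 bound all the other outgoing entries. Hence, for fixed $N$,
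$$\max_{x>N}\psi(x)\le\max_{a>N}Z_a(p)+o_{\mathbb P}(n^p).\tag{14}$$
The same bound holds for $\max_{a>N}\phi(e_a)$.

The first two children $a_1,a_2$ of the root arrive at almost surely finite times. By (11),
$$\psi(1)\ge\min\{Z_{a_1}(p),Z_{a_2}(p)\}-o_{\mathbb P}(n^p).$$
By Lemma 5.2(b), there is $\delta>0$ such that $\psi(1)>2\delta n^p$ with lower limiting probability at least $1-\varepsilon/2$. By Lemma 5.2(a), for large $N$ the right side of (14) is less than $\delta n^p$ with lower limiting probability at least $1-\varepsilon/2$. This proves (a).

For (b), equation (2) shows that
$$\frac{p\,k_p(3)-k_p(1)}{\prod_{t<n}(1+p/t)},\qquad n\ge3,$$
is a martingale. It is bounded in $L^2$ by Lemma 5.2(a). Suppose that $T_t$ consists of the path $1,2,3$ with all other vertices attached to $3$. The numerator at time $t$ is then
$$(t-3)(p^2-p^3)-(1-p^3),$$
which is positive for large fixed $t$. So the martingale limit is positive with positive probability. By (10) and (11), there is $\delta>0$ such that
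$$z_1\operatorname{nb}(3)-\operatorname{nb}(1)>\delta n^p$$
with lower limiting probability at least $2\delta$.

Choose $N$ so that $\max_{a>N}\phi(e_a)\le\delta n^p$ with lower limiting probability at least $1-\delta$. On both events, the eigenvector equation gives, for every child $a>N$ of vertex $3$,
$$\operatorname{nb}(a)\ge\phi(\bar e_a)=z_1\big(\operatorname{nb}(3)-\phi(e_a)\big)>\operatorname{nb}(1).$$
Vertex $3$ has $(1+o_{\mathbb P}(1))\log n$ children, which proves (b). ∎
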